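\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bmax}{\beta_{\max}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Simple Convergence Proof for Adaptive Memory Momentum\\ via Comparison with SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Memory momentum, due to Topollai and Choromanska, is a Heavy Ball method whose momentum coefficient is computed from the current stochastic gradient and then capped. Its $O(1/\sqrt T)$ guarantees were proved through three lemmas that exploit the formula for this coefficient. In this paper, we show that the convex guarantee does not depend on the formula. The cap alone keeps the iterates within two gradient steps of a momentum-free sequence, and the textbook SGD argument then gives the theorem with its original constants, for every rule that respects the cap. The non-convex guarantee, also with its original constants, follows from a one-line bound on the difference between the update direction and the gradient. Finally, as a separate addition, we extend both guarantees to a positive regularization parameter, a case the original proofs omit.
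\end{abstract}

\section{INTRODUCTION}

Stochastic Gradient Descent (SGD) with Heavy Ball momentum moves along a running average of stochastic gradients $g_t$:
\begin{equation}
\label{eq:hb}
d_{t+1}=\beta_t d_t+(1-\beta_t)g_t,\qquad x_{t+1}=x_t-\eta d_{t+1}.
\end{equation}
Here $\eta$ is the learning rate and $\beta_t\in[0,\bmax]$ is the momentum coefficient, which is usually held constant. The Adaptive Memory (AM) method of \citet{tc} derives it instead from a two-plane model of the loss. In the version that they analyze,
\begin{equation}
\label{eq:am}
\beta_t=\min\left\{\bmax,\ \frac{\|g_t\|^2}{\|d_t-g_t\|^2}\right\},\qquad\text{with }\beta_t=0\text{ if }d_t=g_t .
\end{equation}
Their main results, Theorems 3.3 and 3.4, give $O(1/\sqrt T)$ rates over $T$ steps for convex and for smooth objectives.

Since $\beta_t$ depends on $g_t$, it cannot be taken out of an expectation. Their convex proof deals with this by tracking $\|x_t-x^*\|^2$ and splitting the cross term $\beta_t\ip{x_t-x^*}{d_t-g_t}$ with Young's inequality and rule~\eqref{eq:am}. The resulting recursion grows by a factor $1+\bmax$ per step, and geometric averaging weights are chosen to cancel that growth.

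Does the proof have to meet this cross term at all? We show that it does not. We measure the distance to $x^*$ from the point reached by applying the same gradients without momentum. That point has no $\beta_t$ in its update, and it stays close to $x_t$. \textbf{The paper makes three contributions:}

\textbf{i) Convex Case.} We give a different proof of the convex theorem, whose only ingredient beyond the SGD argument is the triangle inequality. It does without rule~\eqref{eq:am}, Young's inequality and the growing recursion, and it explains the constant of the theorem as $\frac52=\frac12+2$.

\textbf{ii) Non-convex Case.} Here we keep the descent argument of \citet{tc}, and replace the two lemmas behind it by a single one-line estimate.

\textbf{iii) Extensions.} Separately from these proofs, we lower the constant $\frac52$ to $1$ for rule~\eqref{eq:am}, and we treat the regularized form of AM.

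\section{RELATED WORK}

\subsection{Momentum Methods}
The Heavy Ball method is due to \citet{polyak}. For coefficients fixed in advance, global rates are usually obtained from an auxiliary sequence that follows a plain gradient recursion \citep{ghadimi,yan,sebbouh}. It is also well understood that vanishing momentum behaves like SGD. \citet{gitman} prove almost sure convergence as $\beta_t\to0$ and survey older results of this kind, and \citet{zhang} obtain rates for summable schedules. For rule~\eqref{eq:am}, the only analysis we know is that of \citet{tc}.

\subsection{Perturbed Iterates}
Comparing an algorithm with a virtual SGD sequence is the perturbed iterate technique of \citet{mania}, which \citet{stich} applied to gradient compression. The closest argument to our convex proof is the non-smooth convex analysis of error feedback by \citet{karimireddy}, and we follow its outline. There, the two sequences stay close because errors are fed back into later steps. Our observation is that for AM the cap makes them stay close, even if all the errors add up. Our non-convex proof is a descent argument for biased gradients of the usual kind \citep{ajalloeian}.

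\section{METHOD}

\subsection{A Motivating Special Case}
Suppose for a moment that $d_0$ and all the $g_t$ have norm at most $G$, and that $\bmax=1/T$. Each $d_t$ is an average of these vectors, so $\|d_t\|\le G$. Thus $d_{t+1}$ differs from $g_t$ by at most $2G/T$, and over the entire run momentum displaces the iterate by at most $2\eta G$. The bound for SGD contains a term $\frac12\eta G^2$, and the displacement adds $G\cdot2\eta G$ to it. The total, $\frac52\eta G^2$, is exactly the term in the convex theorem.

\subsection{The Momentum-Free Sequence}
The actual hypothesis bounds the gradients only in mean square. We therefore measure a random vector $Z$ by $\rms{Z}=(\E\|Z\|^2)^{1/2}$. This norm satisfies the triangle inequality and the Cauchy--Schwarz inequality $|\E\ip{Z}{W}|\le\rms{Z}\rms{W}$, with no independence required. Define the momentum error $e_t$ and the momentum-free sequence $y_t$ by
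\begin{equation}
\label{eq:ey}
e_t=\beta_t(d_t-g_t),\qquad y_0=x_0,\qquad y_{t+1}=y_t-\eta g_t ,
\end{equation}
where $g_t$ is still evaluated at $x_t$. Then \eqref{eq:hb} reads
\begin{equation}
\label{eq:gap}
d_{t+1}=g_t+e_t,\qquad x_t=y_t-\eta\sum_{s<t}e_s .
\end{equation}

\subsection{Convergence Guarantees}
\label{sec:theory}
The setting is that of \citet{tc}. We minimize $f=\frac1n\sum_{i=1}^n f_{S_i}$ over $\mathbb R^d$ from a fixed point $x_0$. Step $t$ uses $g_t=\nabla f_{S_t}(x_t)$ for a fresh mini-batch $S_t$, with $\E[g_t\mid x_t]=\nabla f(x_t)$. We allow both $d_0=0$, as in their proofs, and $d_0=g_0$, as in their Algorithm~1.

\begin{assumption}[Smoothness]
\label{ass:smooth}
For some $L\ge0$ and all $x,y$, $\;f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L2\|y-x\|^2$.
\end{assumption}

\begin{assumption}[Bounded second moment]
\label{ass:G}
For some $G>0$ and all $x$, $\;\E_S\|\nabla f_S(x)\|^2\le G^2$.
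\end{assumption}

Assumption~\ref{ass:G} gives $\rms{g_t}\le G$. It also makes $f$ Lipschitz and the iterates square integrable, so all expectations below are finite.

\begin{theorem}[Convex Convergence]
\label{thm:convex}
Let $f$ be convex with a minimizer $x^*$, and let Assumption~\ref{ass:G} hold. Run \eqref{eq:hb} with $\eta=1/\sqrt T$, $\bmax=1/T$ and arbitrary random coefficients $\beta_t\in[0,\bmax]$, for example those of \eqref{eq:am}. Put $a_t=(1+1/T)^{-(t+1)}$ and $x_T^{(a)}=\sum_{t=0}^{T-1}a_tx_t\big/\sum_{t=0}^{T-1}a_t$. Then
\[
\E\bigl[f(x_T^{(a)})-f(x^*)\bigr]\le\frac1{\sqrt T}\Bigl(\|x_0-x^*\|^2+\frac52G^2\Bigr).
\]
\end{theorem}

\begin{theorem}[Non-convex Convergence]
\label{thm:nonconvex}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:G} hold. Run \eqref{eq:hb}--\eqref{eq:am} with $\eta=1/\sqrt T$ and $\bmax=c\eta$, where $0<c<1$. Then
\[
\min_{0\le t\le T-1}\E\|\nabla f(x_t)\|^2\le\frac{\E[f(x_0)-f(x_T)]+\frac{1+8L}{4}G^2}{\sqrt T\,(1-c)} .
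\]
\end{theorem}

These are the bounds of Theorems 3.3 and 3.4 of \citet{tc}, for every $T\ge1$. The first has weaker hypotheses here, since the coefficients are arbitrary and the individual $f_{S_i}$ need not be convex. Both are proved in Supplement Section~\ref{sec:proofs}.

Their Algorithm~1 also has a regularization parameter $\lambda\ge0$. Their proofs set $\lambda=0$, which gives \eqref{eq:hb}--\eqref{eq:am}. In Supplement Section~\ref{sec:lambda} we show that both bounds hold unchanged for $\lambda\le0.3$, and that both can fail for large $\lambda$.

\section{DISCUSSION AND FUTURE WORK}
The convex guarantee for AM is the guarantee for SGD plus the cost of a displacement by two steps. Because the proof uses so little, it applies verbatim to uniform averaging, and to per-layer or per-coordinate coefficients in $[0,1/T]$. The non-convex guarantee is also independent of the rule once $T\ge36$, as we note after its proof. These two theorems therefore cannot distinguish AM from other rules with the same cap. For a constant cap such as $0.9$, the supplement of \citet{tc} has a separate result on convergence to a neighborhood, which we do not revisit. Proving a benefit of rule~\eqref{eq:am} in that regime is a natural next problem.

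\clearpage
\appendix
\begin{center}{\Large\bfseries Supplement}\end{center}

\section{PROOFS OF SECTION~\ref{sec:theory}}
\label{sec:proofs}

Throughout the Supplement we write $\beta=\bmax\le1$.

\begin{lemma}
\label{lem:error}
Under Assumption~\ref{ass:G}, any coefficients $\beta_t\in[0,\beta]$ give $(1-\beta)\rms{e_t}\le2\beta G$ for all $t$.
\end{lemma}

\begin{proof}
We have $\rms{e_0}\le\beta G$. For $t\ge1$ we have $e_t=\beta_t(e_{t-1}+g_{t-1}-g_t)$, so the triangle inequality and induction give
\[
(1-\beta)\rms{e_t}\le\beta\bigl(2\beta G+(1-\beta)\,2G\bigr)=2\beta G.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
For $\beta=1/T$ the lemma says $(T-1)\rms{e_s}\le2G$. Hence, by \eqref{eq:gap},
\[
\rms{x_t-y_t}\le2\eta G\qquad(0\le t\le T-1).
\]
Put $Y_t=\E\|y_t-x^*\|^2$. Expanding the square gives $Y_{t+1}\le Y_t-2\eta\,\E\ip{g_t}{y_t-x^*}+\eta^2G^2$. By convexity and unbiasedness, and then Cauchy--Schwarz,
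\begin{align}
\E[f(x_t)-f(x^*)]
&\le\E\ip{g_t}{y_t-x^*}+\E\ip{g_t}{x_t-y_t}\notag\\
&\le\frac{Y_t-Y_{t+1}}{2\eta}+\frac{\eta G^2}{2}+G\rms{x_t-y_t}.
\label{eq:sgd}
\end{align}
The last two terms total at most $\frac52\eta G^2$. Now average over $t<T$ with the weights $a_t$. They decrease, so $a_t(Y_t-Y_{t+1})\le a_tY_t-a_{t+1}Y_{t+1}$, and Jensen's inequality gives
\[
\E\bigl[f(x_T^{(a)})-f(x^*)\bigr]\le\frac{a_0\|x_0-x^*\|^2}{2\eta\sum_{t<T}a_t}+\frac52\eta G^2 .
\]
By Bernoulli's inequality $a_t/a_0\ge1-t/T$, so $\sum_{t<T}a_t\ge a_0T/2$. Substituting $\eta=1/\sqrt T$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Multiplying the two upper bounds on $\beta_t$ in \eqref{eq:am} gives
\begin{equation}
\label{eq:rel}
\|e_t\|^2\le\beta\|g_t\|^2 .
\end{equation}
Thus $\rms{e_t}\le\sqrt\beta\,G\le G$. Put $m_t=\rms{\nabla f(x_t)}$. Since $x_{t+1}-x_t=-\eta(g_t+e_t)$, smoothness, unbiasedness and Cauchy--Schwarz give
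\begin{align*}
\E[f(x_{t+1})-f(x_t)]
&\le-\eta m_t^2+\eta\sqrt\beta\,G\,m_t+\tfrac L2\eta^2(2G)^2\\
&\le-(\eta-\beta)m_t^2+\bigl(\tfrac14+2L\bigr)\eta^2G^2,
\end{align*}
where the second step is $(\sqrt\beta\,m_t-\eta G/2)^2\ge0$. Sum over $t<T$, and use $T\eta^2=1$ and $T(\eta-\beta)=\sqrt T(1-c)$.
\end{proof}

This last proof uses rule~\eqref{eq:am} only to obtain $\rms{e_t}\le\sqrt\beta\,G$. If $T\ge36$, then $\beta\le\frac16$ and $2\beta/(1-\beta)\le\sqrt\beta$, so Lemma~\ref{lem:error} gives the same estimate for arbitrary coefficients in $[0,\beta]$.

\section{EXTENSIONS}
The results of this section go beyond what \citet{tc} prove. Section~\ref{sec:proofs} does not depend on them.

\subsection{A sharper constant}
For rule~\eqref{eq:am}, Theorem~\ref{thm:convex} holds with $1$ in place of $\frac52$. Indeed, \eqref{eq:rel} and the inequality $(u+\sqrt\beta\,v)^2\le(1+\beta)(u^2+v^2)$ give
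\[
\|x_{t+1}-x^*\|^2\le(1+\beta)\bigl(\|x_t-x^*-\eta g_t\|^2+\eta^2\|g_t\|^2\bigr).
\]
Put $D_t=\E\|x_t-x^*\|^2$. As in the original proof, the weights $a_{t+1}=a_t/(1+\beta)$ cancel the prefactor, so convexity and unbiasedness give
\[
a_{t+1}D_{t+1}\le a_tD_t-2\eta a_t\,\E[f(x_t)-f(x^*)]+2a_t\eta^2G^2 .
\]
Summing, and using Jensen's inequality and $\sum_{t<T}a_t\ge a_0T/2$, gives the bound $(\|x_0-x^*\|^2+G^2)/\sqrt T$.

\subsection{The regularized variant}
\label{sec:lambda}
For $\lambda\ge0$, Algorithm~1 of \citet{tc}, indexed from $t=0$, sets $d_0=g_0$ and
\begin{equation}
\label{eq:lambda}
\begin{gathered}
\beta_t=\operatorname{Clip}_{[0,\beta]}\left(\frac{(1+\lambda)\ip{g_t}{d_t}-\ip{d_t-g_t}{g_t+\lambda d_t}}{\|d_t-g_t\|^2}\right),\\
d_{t+1}=\frac{(\lambda+\beta_t)d_t+(1-\beta_t)g_t}{1+\lambda},\qquad x_{t+1}=x_t-\eta d_{t+1},
\end{gathered}
\end{equation}
again with $\beta_t=0$ if $d_t=g_t$. Their deep learning experiments use $\lambda=0.1$.

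\begin{theorem}[Convergence with regularization]
For iteration~\eqref{eq:lambda}, Theorem~\ref{thm:convex} holds with $\frac74+\frac52\lambda$ in place of $\frac52$, and Theorem~\ref{thm:nonconvex} holds with $\frac14+(1+2\lambda)L$ in place of $\frac{1+8L}4$. In particular, both hold unchanged when $\lambda\le0.3$.
\end{theorem}

\begin{proof}
Keep the definitions~\eqref{eq:ey}. In place of \eqref{eq:gap} we now have
\[
(1+\lambda)d_{t+1}-\lambda d_t=g_t+e_t,\qquad x_t=y_t+\eta\lambda(d_t-d_0)-\eta\sum_{s<t}e_s .
\]
Convexity of the squared norm gives $(1+\lambda)\E\|d_{t+1}\|^2\le(\lambda+\beta)\E\|d_t\|^2+G^2$. Since $d_1=d_0=g_0$, induction yields $\E\|d_t\|^2\le G^2\sum_{k<t}\beta^k$ for $t\ge1$. Both theorems have $\beta\le1/\sqrt T$, so the sum is at most $2$ for $t\le T$: use $\beta\le\frac12$ if $T\ge4$, and evaluate it if $T\le3$. Therefore $\rms{d_t}\le\sqrt2\,G$ for $0\le t\le T$.

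\emph{Convex case.} Both $\rms{d_t-d_0}$ and $\rms{d_t-g_t}$ are at most $\frac52G$, so $\rms{x_t-y_t}\le\frac52\eta G(\lambda+t/T)$. The weights decrease, so the weighted mean of $t/T$ is at most $\frac12$. Averaging \eqref{eq:sgd} as before gives the constant $\frac12+\frac52(\lambda+\frac12)$.

\emph{Non-convex case.} The numerator of $\beta_t$ in \eqref{eq:lambda} equals $(1+\lambda)\|g_t\|^2-\lambda\|d_t-g_t\|^2$. Hence, if $\beta_t>0$,
\[
(1+\lambda)\beta_t\|d_t-g_t\|^2\le(\beta_t+\lambda)\|d_t-g_t\|^2\le(1+\lambda)\|g_t\|^2 ,
\]
so \eqref{eq:rel} still holds. Put $u_t=\E[f(x_{t+1})-f(x_t)]$, $m_t=\rms{\nabla f(x_t)}$ and
\[
B=-(\eta-\beta)\min_{t<T}m_t^2+\bigl(\tfrac14+(1+2\lambda)L\bigr)\eta^2G^2 .
\]
We bound $u_t$ in terms of $u_{t-1}$; \citet{zhang} use a related inequality for constant momentum. For $1\le t<T$, apply smoothness at $x_t$ with $y=x_{t+1}$ and with $y=x_{t-1}$, and add the results with weights $1+\lambda$ and $\lambda$:
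\[
(1+\lambda)u_t-\lambda u_{t-1}\le-\eta\,\E\ip{\nabla f(x_t)}{g_t+e_t}+(1+2\lambda)L\eta^2G^2\le B .
\]
Here the inner product is bounded exactly as in the proof of Theorem~\ref{thm:nonconvex}. The first step is an SGD step, so $u_0\le-\eta m_0^2+\frac L2\eta^2G^2\le B$. By induction, $u_t\le B$ for all $t<T$. Summing gives $\E[f(x_T)-f(x_0)]\le TB$, which rearranges to the claim.
\end{proof}

Some restriction on $\lambda$ is necessary for the original constants. Take $n=1$, $f(x)=\sqrt{1+x^2}$ and $x_0=1$, so that $G=L=1$ and $d_0=1/\sqrt2$. Iteration~\eqref{eq:lambda} has $|d_{t+1}-d_t|\le2/(1+\lambda)$, so for fixed $T$ we get $x_t\to1-t/\sqrt{2T}$ as $\lambda\to\infty$. The weights $a_0,\dots,a_{T-1}$ differ by a factor of at most $3$, so the limits of $f(x_T^{(a)})$ and $f(x_T)$ are both of order $\sqrt T$. For large $T$, and then large $\lambda$, this violates the convex bound and makes the right-hand side of the non-convex bound negative.

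\end{document}
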